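\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wQ}{\widetilde{Q}}
\newcommand{\wD}{\widetilde{D}}
\newcommand{\wH}{\widetilde{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\ten}{\otimes}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\allowdisplaybreaks

\begin{document}

\title{Optimized quantum $f$-divergences of tensor powers and third-order asymptotics of smooth entropies}
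\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimized quantum $f$-divergence is never smaller than the standard one. We ask how much the optimization gains on $n$ copies of a finite-dimensional state $\rho$ and an invertible state $\si$, when $f$ ranges over the operator anti-monotone functions with values in $[0,1]$. The gain is $O(1/\sqrt n)$ if the states do not commute. If they commute and have nonzero relative entropy variance, the largest gain has order $(\log n)/\sqrt n$. We also show that the optimized divergence for $f(x)=1/(1+x^\beta)$, $0<\beta\le1$, is an explicit transform of the sandwiched R\'enyi relative entropies of two dual orders, smoothed in purified distance. In particular, the smooth min- and max-entropies determine each other as functions of the smoothing parameter. Together these results give, for fixed smoothing parameter and nonzero variance, expansions with bounded remainder for the smooth sandwiched relative and conditional entropies of all orders $\al\in[1/2,1)\cup(1,\infty]$. The coefficient of $\log n$ in the smooth max-relative entropy is $0$ for commuting states and $-1/2$ otherwise. In the smooth conditional min-entropy it is $0$, $1/2$, or $1$, according to two commutation relations in a purification.
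\end{abstract}

\tableofcontents

\section{Introduction}

The quantum relative entropy
\[
D(\rho\|\si)\coloneqq\tr\rho(\log\rho-\log\si)
\]
belongs to two families of distinguishability measures built from the relative modular operator $\Delta(\si,\omega):x\mapsto\si x\omega^{-1}$. The first consists of the standard $f$-divergences of Petz \cite{Pet86}, and the second of the optimized $f$-divergences of Wilde \cite{Wil18}:
\[
Q_f(\rho\|\si)\coloneqq\lan\rho^{1/2}|f(\Delta(\si,\rho))|\rho^{1/2}\ran,\qquad
\wQ_f(\rho\|\si)\coloneqq\sup_\omega\,\lan\rho^{1/2}|f(\Delta(\si,\omega))|\rho^{1/2}\ran .
\]
The supremum is over invertible states. Both quantities obey the data-processing inequality when $f$ is operator anti-monotone. Power functions give the Petz--R\'enyi quasi-entropies in the first family and the sandwiched ones \cite{MDS13,WWY14} in the second. Gao and Wilde \cite{GW21} obtained recoverability bounds for both families by decomposing $f$ into the resolvents $(\la+x)^{-1}$. In comparing the two families, they noted that $\wQ_f\ge Q_f$.

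On tensor powers, the standard $f$-divergence is a classical object. It is an expectation with respect to the Nussbaum--Szko\l a distribution \cite{NS09}, which is a product measure, so the usual limit theorems apply. The optimized divergence is just as easy to handle for power functions and the logarithm, because product states $\omega$ are then optimal. For other functions, including the resolvents, the supremum involves all states of the $n$ copies. This suggests two questions, which do not seem to have been considered. How much does the supremum gain as $n$ grows? And what do the optimized resolvents measure?

The answers concern the smooth entropies \cite{Ren05,Dat09,TCR10}, which are basic tools of finite-blocklength quantum information theory. For smoothing in purified distance, Tomamichel and Hayashi \cite{TH13} proved that
\begin{equation}\label{eq:TH}
D^\eps_{\max}(\rho^{\ten n}\|\si^{\ten n})=nD(\rho\|\si)-\sqrt{nV(\rho\|\si)}\,\Phi^{-1}(\eps^2)+O(\log n),
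\end{equation}
where $V$ is the relative entropy variance and $\Phi$ is the standard normal distribution function. The smooth conditional min-entropy has a similar second-order expansion. Nuradha and Wilde \cite{NW24} extended \eqref{eq:TH} to the smooth sandwiched R\'enyi relative entropies. For classical smooth R\'enyi entropies, with a different notion of smoothing, Sakai and Tan \cite{ST20} also found the $\log n$ term.

The quantum expansions rest on comparisons with hypothesis testing \cite{TH13,Li14}. More recently, these comparisons have been tightened \cite{ABJT19,RLD25}, measured variants of the smooth entropies have been developed \cite{RT26}, and the Nussbaum--Szko\l a bounds for hypothesis testing have been refined \cite{LVK26}. However, the comparisons trade a slack $\delta$ in the error parameter for an additive term of order $\log(1/\delta)$. A bounded remainder requires $\delta=O(n^{-1/2})$, so a window of order $\log n$ remains. To our knowledge, the $\log n$ term in \eqref{eq:TH} has not been determined for general quantum states.

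\section{Summary of results}

All Hilbert spaces in this paper are finite-dimensional, $\si$ is positive definite, logarithms are natural, and smoothing is in purified distance. We write $\chi(\rho,\si)=1$ if $\rho$ and $\si$ commute and $\chi(\rho,\si)=0$ otherwise. Our findings are as follows.

\begin{enumerate}
\item We bound $\wQ_f-Q_f$, independently of the dimension, by the extent to which $\rho$ fails to be invariant under a contraction that shifts the spectrum of $\log\si$ (Theorem~\ref{thm:gap}). On $n$ copies, the largest value of $\wQ_f-Q_f$ over operator anti-monotone $f:(0,\infty)\to[0,1]$ is $O(n^{-1/2})$ for noncommuting states. For commuting states with $V>0$, it equals $(\log n)/\sqrt{8\pi nV}+O(n^{-1/2})$ (Corollary~\ref{cor:gain}). We also prove Berry--Esseen theorems for the optimized divergence and its conditional version, for functions that fall from $1$ to $0$ with power-law tails (Theorems~\ref{thm:BE} and~\ref{thm:BEcond}).

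\item For $0<\beta\le1$, the function $L\mapsto\wQ_{1/(1+x^\beta)}(\rho\|e^L\si)$ carries exactly the same information as the smooth sandwiched R\'enyi relative entropies of order $1/(1-\beta)$, and also as those of order $1/(1+\beta)$ (Theorem~\ref{thm:exact}). For $\beta=1$, this identifies the optimized resolvents with the smooth max-relative entropy. It also turns a known inequality between smooth min- and max-entropies into an identity (Corollary~\ref{cor:polar}): for every state $\rho_{AB}$ and $a\in(0,\pi/2)$,
\[
H^{\sin a}_{\min}(A|B)_\rho=\inf_{0\le t<\pi/2-a}\left[H^{\sin t}_{\max}(A|B)_\rho-2\log\cos(a+t)\right].
\]

\item For fixed $\eps\in(0,1)$ and nonzero variance, we determine the $\log n$ term of the smooth sandwiched relative and conditional entropies of every order $\al\in[1/2,1)\cup(1,\infty]$ (Theorem~\ref{thm:third}). In particular,
\begin{align*}
D^\eps_{\max}(\rho^{\ten n}\|\si^{\ten n})&=nD-\sqrt{nV}\,\Phi^{-1}(\eps^2)-\frac{1-\chi(\rho,\si)}2\log n+O(1),\\
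H^\eps_{\min}(A^n|B^n)&=nH(A|B)+\sqrt{nV(A|B)}\,\Phi^{-1}(\eps^2)+\frac{1-b+c}2\log n+O(1),\\
H^\eps_{\max}(A^n|B^n)&=nH(A|B)-\sqrt{nV(A|B)}\,\Phi^{-1}(\eps^2)-\frac{1+b-c}2\log n+O(1).
\end{align*}
Here $C$ purifies $AB$, and
\begin{equation}\label{eq:bc}
b\coloneqq\chi(\rho_{AB},1_A\ten\rho_B),\qquad c\coloneqq\chi(\rho_{AC},1_A\ten\rho_C).
\end{equation}
\end{enumerate}

Section~\ref{sec:prelim} collects definitions. Section~\ref{sec:tensor} treats optimized $f$-divergences of tensor powers, and Section~\ref{sec:smooth} applies the results to smooth entropies.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bounded operator anti-monotone functions}

Let $\F$ be the set of operator anti-monotone functions $f:(0,\infty)\to[0,1]$. By L\"owner's theorem \cite{Bha97}, each $f\in\F$ has the form
\begin{equation}\label{eq:loewner}
f(x)=f(\infty)+\int_{(0,\infty)}\frac{\la}{\la+x}\,d\mu(\la),
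\end{equation}
where $\mu$ is a positive measure of mass at most one. Hence $f$ is operator convex, $xf(x)$ is nondecreasing, and $w\mapsto f(s/w)$ is operator monotone and operator concave for every $s>0$.

Set $\theta(u)\coloneqq f(e^{-u})$. We call $f\in\F$ \emph{admissible} if there are $k,\gamma>0$ such that
\begin{equation}\label{eq:tails}
\theta(u)\le ke^{\gamma u},\qquad 1-\theta(u)\le ke^{-\gamma u}\qquad\forall u\in\R.
\end{equation}
Since $0\le\theta\le1$, we may and do take $\gamma\le1/4$. If $f$ is admissible, then so is $f^\sharp(x)\coloneqq1-f(1/x)$. The main examples are
\[
f_\beta(x)\coloneqq\frac1{1+x^\beta},\qquad 0<\beta\le1 .
\]

\subsection{Standard and optimized $f$-divergences}

Let $D_+(C)$ denote the invertible states of a system $C$. Let $\rho$ be a state of a system $S$, with purification $\psi\in H_S\ten H_C$ and complementary marginal $\rho_C$. For $f\in\F$, $\si>0$ on $S$, and $\omega\in D_+(C)$, put
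\[
G_f(\si,\omega)\coloneqq\lan\psi|f(\si\ten\omega^{-1})|\psi\ran .
\]
This is concave and increasing in $\omega$, and convex and decreasing in $\si$. In this notation \cite{Wil18,GW21},
\[
\wQ_f(\rho\|\si)=\sup_{\omega\in D_+(C)}G_f(\si,\omega),\qquad Q_f(\rho\|\si)=G_f(\si,\rho_C),
\]
where $\rho_C$ is taken invertible in the second formula. The first formula does not depend on the purification. Indeed, by the operator Jensen inequality, compressing $\omega$ to the support of $\rho_C$ and normalizing it does not decrease $G_f$.

For a nonempty bounded convex set $\Sigma$ of positive definite operators, we write $\wQ_f(\rho\|\Sigma)\coloneqq\inf_{\si\in\Sigma}\wQ_f(\rho\|\si)$. We need the singletons and, for $S=AB$, the set
\[
\Sigma_B\coloneqq\{1_A\ten\si_B:\si_B\in D_+(B)\}.
\]
The value $\wQ_f(\rho_{AB}\|e^L\Sigma_B)$ is unchanged if $H_B$ is replaced by the support of $\rho_B$. One inequality follows by compressing $\si_B$. The other follows by putting a small weight $t$ outside the support and using $f((1-t)x)\le f(x)/(1-t)$.

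When $\rho_C$ is invertible, consider the observable
\begin{equation}\label{eq:Z}
Z\coloneqq1\ten\log\rho_C-\log\si\ten1 .
\end{equation}
Its distribution in $\psi$ is the Nussbaum--Szko\l a log-likelihood distribution. Since $Z\psi=(\log\rho-\log\si)\psi$, with $\log\rho$ taken on the support, its mean is $D=D(\rho\|\si)$ and its variance is
\[
V=V(\rho\|\si)\coloneqq\|(\log\rho-\log\si-D)\rho^{1/2}\|_2^2 .
\]
If $V=0$, then $(\log\si)\rho$ is Hermitian. Thus $V>0$ whenever $\rho$ and $\si$ do not commute. We set $H(A|B)\coloneqq-D(\rho_{AB}\|1_A\ten\rho_B)$ and $V(A|B)\coloneqq V(\rho_{AB}\|1_A\ten\rho_B)$.

\subsection{Smooth relative and conditional entropies}

Let $\al\in[1/2,1)\cup(1,\infty]$ and $\al'\coloneqq\al/(\al-1)$, with $\infty'=1$. For $\tau\ge0$, define
\[
\wQ_\al(\tau\|\si)\coloneqq\|\tau^{1/2}\si^{-1/\al'}\tau^{1/2}\|_\al,\qquad \wD_\al(\tau\|\si)\coloneqq\al'\log\wQ_\al(\tau\|\si),
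\]
and $\wD_\al(\tau\|\Sigma)\coloneqq\inf_{\si\in\Sigma}\wD_\al(\tau\|\si)$. Each $\beta\in(0,1]$ corresponds to two dual orders
\[
\al_\pm\coloneqq\frac1{1\mp\beta},\qquad \al_\pm'=\pm\frac1\beta .
\]
If $\tau_\phi$ is the marginal on $S$ of a vector $\phi\in H_S\ten H_C$, then the H\"older and reverse H\"older inequalities give \cite{MDS13,Wil18}
\begin{equation}\label{eq:holder}
\begin{aligned}
\wQ_{\al_+}(\tau_\phi\|\si)&=\sup_{\omega\in D_+(C)}\lan\phi|\si^{-\beta}\ten\omega^{\beta}|\phi\ran,\\
\wQ_{\al_-}(\tau_\phi\|\si)&=\inf_{\omega\in D_+(C)}\lan\phi|\si^{\beta}\ten\omega^{-\beta}|\phi\ran .
\end{aligned}
\end{equation}
For a state $\rho$ and $\eps\in[0,1)$, the purified-distance ball is
\[
\mathcal B^\eps(\rho)\coloneqq\{\tau\ge0:\ \tr\tau\le1,\ \|\rho^{1/2}\tau^{1/2}\|_1^2\ge1-\eps^2\}.
\]
The smooth relative entropy $\wD^\eps_\al(\rho\|\Sigma)$ is the minimum of $\wD_\al(\tau\|\Sigma)$ over $\tau\in\mathcal B^\eps(\rho)$ if $\al>1$, and the maximum if $\al<1$. The smooth conditional entropy is $\wH^\eps_\al(A|B)_\rho\coloneqq-\wD^\eps_\al(\rho_{AB}\|\Sigma_B)$. The usual quantities \cite{Tom16} are
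\[
D^\eps_{\max}=\wD^\eps_\infty,\qquad H^\eps_{\min}=\wH^\eps_\infty,\qquad H^\eps_{\max}=\wH^\eps_{1/2}.
\]

\section{Optimized $f$-divergences of tensor powers}\label{sec:tensor}

Throughout this section $\rho_C$ is invertible, and $\lan\,\cdot\,\ran$ denotes expectation in the purification under discussion.

\subsection{Comparison with the standard $f$-divergence}

Let $\nu>0$ and $\delta\ge0$. A \emph{$(\nu,\delta)$-shift} for $(\rho,\si)$ is a contraction $U$ on $H_S$ such that
\[
\si U=e^\nu U\si,\qquad \|(1-U)\psi\|\le\delta .
\]
In probability theory, approximate invariance under a shift is a familiar source of anti-concentration bounds; see, e.g., \cite{RR15}. The useful feature here is that $U$ commutes with every operator on $C$, so the resulting bounds are uniform in $\omega$.

Write $X\coloneqq\log\si=\sum_xxP_x$. For a function $h:\R\to B(H_C)$, put $h(X)\coloneqq\sum_xP_x\ten h(x)$.

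\begin{lemma}\label{lem:shift}
Suppose that $(\rho,\si)$ has a $(\nu,\delta)$-shift. If $h(x)\ge0$ for all $x$, then
\[
\lan h(X)\ran-\lan h(X+\nu)\ran\le2\delta\,\|h(X)\psi\| .
\]
\end{lemma}

\begin{proof}
We have $h(X)U=Uh(X+\nu)$. The positive contraction $U^*U$ commutes with $X$, and hence with $h(X+\nu)$. Therefore $U^*h(X)U\le h(X+\nu)$. With $\xi\coloneqq\psi-U\psi$, the left-hand side of the claim is at most
\[
\lan\psi|h(X)|\psi\ran-\lan U\psi|h(X)|U\psi\ran=2\operatorname{Re}\lan\xi|h(X)|\psi\ran-\lan\xi|h(X)|\xi\ran\le2\delta\|h(X)\psi\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gap}
If $(\rho,\si)$ has a $(\nu,\delta)$-shift, then for all $f\in\F$,
\[
0\le\wQ_f(\rho\|\si)-Q_f(\rho\|\si)\le\left(2+\frac4\nu\right)\delta .
\]
\end{theorem}

\begin{proof}
The lower bound holds by definition. The hypothesis is unchanged when $\si$ is rescaled, so by \eqref{eq:loewner} it suffices to treat $f=f_1$. Fix $\omega\in D_+(C)$. For $w>0$ on $C$, let $g(x,w)\coloneqq w(e^x+w)^{-1}$, so that $G_{f_1}(\si,w)=\lan g(X,w)\ran$. The function $g$ is decreasing in $x$ and operator monotone in $w$. Define
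\[
h(x)\coloneqq\log(e^x+\rho_C+\omega)-\log(e^x+\rho_C)\ge0 .
\]
Since $h'(x)=g(x,\rho_C)-g(x,\rho_C+\omega)$, we get
\begin{equation}\label{eq:hdiff}
\begin{aligned}
h(x-\nu)-h(x)&=\int_{x-\nu}^x\big[g(u,\rho_C+\omega)-g(u,\rho_C)\big]\,du\\
&\ge\nu\big[g(x,\omega)-g(x-\nu,\rho_C)\big].
\end{aligned}
\end{equation}

We next show that $\|h(X-\nu)\psi\|\le2$. Put $\omega_s\coloneqq\rho_C+s\omega$. The formula for the derivative of the logarithm gives $h(x)=\int_0^1h_s(x)\,ds$, where
\begin{align*}
0\le h_s(x)&\coloneqq\int_{e^x}^\infty(t+\omega_s)^{-1}\omega(t+\omega_s)^{-1}dt\\
&\le\Lambda_s\coloneqq\int_0^\infty(t+\omega_s)^{-1}\omega(t+\omega_s)^{-1}dt .
\end{align*}
From $\omega\le\omega_s/s$ we get $\Lambda_s\le1/s$. From $\rho_C\le\omega_s$ we get $\tr\rho_C\Lambda_s\le\tr\omega_s\Lambda_s=\tr\omega=1$. As $0\le h_s(X-\nu)\le1\ten\Lambda_s$, it follows that
\[
\|h_s(X-\nu)\psi\|^2\le s^{-1}\lan h_s(X-\nu)\ran\le s^{-1}.
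\]
Hence $\|h(X-\nu)\psi\|\le\int_0^1s^{-1/2}ds=2$.

Now use \eqref{eq:hdiff}, and apply Lemma~\ref{lem:shift} to $g(\cdot-\nu,\rho_C)$ and to $h(\cdot-\nu)$:
\begin{align*}
\lan g(X,\omega)\ran&\le\lan g(X-\nu,\rho_C)\ran+\nu^{-1}\lan h(X-\nu)-h(X)\ran\\
&\le\lan g(X,\rho_C)\ran+2\delta+4\delta/\nu .
\end{align*}
Taking the supremum over $\omega$ finishes the proof.
\end{proof}

Any amount of noncommutativity produces good shifts on tensor powers.

\begin{lemma}\label{lem:exist}
Suppose that $\rho$ and $\si$ do not commute. Choose eigenvalues $x>x'$ of $\log\si$ with $\eta\coloneqq\|P_x\rho P_{x'}\|_2>0$, and let $\nu\coloneqq x-x'$. Then $(\rho^{\ten n},\si^{\ten n})$ has a $(\nu,\delta_n)$-shift with $\delta_n\coloneqq3/(2\eta\sqrt n)$.
\end{lemma}

\begin{proof}
The operator $a\coloneqq\eta^{-2}P_x\rho P_{x'}$ satisfies
\[
\si a=e^\nu a\si,\qquad\tr\rho a=\tr\rho a^*=1,\qquad\|a\|\le1/\eta .
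\]
Let $T\coloneqq\frac1n\sum_{i=1}^na_i$, where $a_i$ is $a$ acting on the $i$th copy. Then $\si^{\ten n}T=e^\nu T\si^{\ten n}$. The vectors $(a_i-1)\psi^{\ten n}$ are pairwise orthogonal and have norm at most $1/\eta$, and the same holds for $a_i^*$. So $(T-1)\psi^{\ten n}$ and $(T^*-1)\psi^{\ten n}$ have norm at most $1/(\eta\sqrt n)$.

Define $U\coloneqq2(1+TT^*)^{-1}T$. This is a contraction because $2t\le1+t^2$. It satisfies $\si^{\ten n}U=e^\nu U\si^{\ten n}$ because $TT^*$ commutes with $\si^{\ten n}$. Finally,
\[
1-U=(1+TT^*)^{-1}(1-T)+\tfrac12U(T^*-1),
\]
which gives $\|(1-U)\psi^{\ten n}\|\le\delta_n$.
\end{proof}

\subsection{Normal approximation}

Assume that $V>0$ and that $f$ is admissible, and abbreviate $\chi=\chi(\rho,\si)$. We now work with $\psi^{\ten n}$ and put
\[
X\coloneqq\log\si^{\ten n},\qquad Y\coloneqq\log\rho_C^{\ten n},\qquad Z_n\coloneqq Y-X .
\]
Commuting observables are regarded as random variables, with their joint distribution in $\psi^{\ten n}$. In this subsection, implied constants depend only on $f$ and the single-copy operators. They do not depend on $n$, on $\omega$, or on the real parameters $L$ and $M$.

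The variable $Z_n$ is a sum of $n$ independent copies of $Z$. The Berry--Esseen theorem \cite{Fel71} gives
\begin{equation}\label{eq:BE}
\Pb(Z_n>M)=\Phi\!\left(\frac{nD-M}{\sqrt{nV}}\right)+O(n^{-1/2}),
\end{equation}
and the same for $\Pb(Z_n\ge M)$. In particular, every unit interval has probability $O(n^{-1/2})$. Summing over such intervals, we obtain for each fixed $t>0$
\begin{equation}\label{eq:anti}
\E\,e^{-t|Z_n-M|}=O(n^{-1/2}).
\end{equation}
By \eqref{eq:tails} and \eqref{eq:anti},
\begin{equation}\label{eq:standard}
Q_f(\rho^{\ten n}\|e^L\si^{\ten n})=\E\,\theta(Z_n-L)=\Pb(Z_n>L)+O(n^{-1/2}).
\end{equation}
We will also use the function
\[
\varphi_M(z)\coloneqq-\tfrac12|z-M|-\log\E\,e^{-|Z_n-M|/2}.
\]
By \eqref{eq:anti}, there is a constant $k_0$ such that
\begin{equation}\label{eq:tilt}
\E\,e^{\varphi_M(Z_n)}=1,\qquad\varphi_M(z)\ge\tfrac12\log n-\tfrac12|z-M|-k_0 .
\end{equation}

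The next lemma lets us move an observable across a pure state.

\begin{lemma}\label{lem:mirror}
Let $\psi$ be a bipartite unit vector with marginals $\rho_1$ and $\rho_2$. If an observable $y$ of the first system commutes with $\rho_1$, then there is an observable $y'$ of the second system that commutes with $\rho_2$ and satisfies $y'\psi=y\psi$.
\end{lemma}

\begin{proof}
Take a Schmidt decomposition $\psi=\sum_j\sqrt{p_j}\,e_j\ten e_j'$ with $ye_j=y_je_j$, and let $y'\coloneqq\sum_jy_j|e_j'\ran\lan e_j'|$.
\end{proof}

\begin{lemma}\label{lem:pinch}
Let $\si_n>0$ act on $S^n$. Suppose that an observable $R$ of $S^n$ commutes with $\si_n$ and satisfies $R\psi^{\ten n}=Y\psi^{\ten n}$. Then the supremum of $G_f(\si_n,\omega)$ may be restricted to states $\omega$ that commute with $Y$.
\end{lemma}

\begin{proof}
The unitaries $e^{itR}\ten e^{-itY}$ fix $\psi^{\ten n}$, so $G_f(\si_n,\omega)=G_f(\si_n,e^{itY}\omega e^{-itY})$. The long-time average of $e^{itY}\omega e^{-itY}$ is an invertible state that commutes with $Y$. By concavity, it does at least as well as $\omega$.
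\end{proof}

\begin{lemma}\label{lem:moment}
Let $\omega\in D_+(C^n)$ commute with $Y$, and put $W\coloneqq\log\omega-Y$. Then
\[
\E\,\theta\!\left(W-\tfrac\chi2\log n-\tfrac12|Z_n-M|+k_0\right)=O(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tails}, it suffices to show that
\begin{equation}\label{eq:moment}
\E\,e^{\gamma W-\gamma|Z_n-M|/2}=O\big(n^{(\chi\gamma-1)/2}\big).
\end{equation}
Note that $\E\,e^W=\tr\omega=1$. If $\chi=1$, then \eqref{eq:moment} follows from \eqref{eq:anti} and H\"older's inequality with exponents $1/\gamma$ and $1/(1-\gamma)$.

If $\chi=0$, take the shift from Lemma~\ref{lem:exist}. For $t>0$ and $z\in\R$, apply Lemma~\ref{lem:shift} to the projection-valued function
\[
h(x)\coloneqq\mathbf 1[e^{\gamma W}>t]\;\mathbf 1[Y-x\ge z].
\]
Together with Markov's inequality, this gives
\[
\Pb\big(e^{\gamma W}>t,\ z\le Z_n<z+\nu\big)\le2\delta_n\,\Pb(e^{\gamma W}>t)^{1/2}\le2\delta_n\min\{1,t^{-1/(2\gamma)}\}.
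\]
Integrating over $t$ and using $\gamma\le1/4$, we find that
\[
\E\big[e^{\gamma W}\mathbf 1[z\le Z_n<z+\nu]\big]\le4\delta_n .
\]
Summation over $z\in M+\nu\mathbb Z$ proves \eqref{eq:moment}.
\end{proof}

\subsubsection{Normal approximation for the optimized $f$-divergence}

\begin{theorem}\label{thm:BE}
Let $f$ be admissible and $V=V(\rho\|\si)>0$. Then, uniformly in $L\in\R$,
\[
\wQ_f(\rho^{\ten n}\|e^L\si^{\ten n})=\Phi\!\left(\frac{nD+\frac12\chi(\rho,\si)\log n-L}{\sqrt{nV}}\right)+O(n^{-1/2}).
\]
\end{theorem}

\begin{proof}
For $\chi=0$, combine Theorem~\ref{thm:gap} and Lemma~\ref{lem:exist} with \eqref{eq:standard} and \eqref{eq:BE}. So let $\chi=1$, and put $M\coloneqq L-\frac12\log n$. By \eqref{eq:BE}, we must show that the left-hand side is $\Pb(Z_n>M)+O(n^{-1/2})$.

For the upper bound, apply Lemma~\ref{lem:pinch} with $R\coloneqq\log\rho^{\ten n}$, extended by zero on the kernel. For $\omega$ commuting with $Y$,
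\[
G_f(e^L\si^{\ten n},\omega)=\E\,\theta(Z_n+W-L).
\]
The event $Z_n>M$ contributes at most its probability. On its complement, the argument of $\theta$ equals $W-\frac12\log n-|Z_n-M|$. Since $\theta$ is increasing and we may take $k_0\ge0$, Lemma~\ref{lem:moment} bounds this contribution by $O(n^{-1/2})$.

For the lower bound, Lemma~\ref{lem:mirror} gives an observable $X'$ of $C^n$ that commutes with $Y$ and satisfies $X'\psi^{\ten n}=X\psi^{\ten n}$. Thus $X'=X$ almost surely. By \eqref{eq:tilt},
\[
\omega_n\coloneqq\exp\big(Y+\varphi_M(Y-X')\big)
\]
is a state, and $G_f(e^L\si^{\ten n},\omega_n)=\E\,\theta(Z_n+\varphi_M(Z_n)-L)$. On the event $Z_n>M$, the argument of $\theta$ is at least $\frac12|Z_n-M|-k_0$. So \eqref{eq:tails} and \eqref{eq:anti} give $G_f(e^L\si^{\ten n},\omega_n)\ge\Pb(Z_n>M)-O(n^{-1/2})$.
\end{proof}

We can now answer the first question from the introduction.

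\begin{cor}\label{cor:gain}
Let
\[
\Gamma_n\coloneqq\sup_{f\in\F}\big[\wQ_f(\rho^{\ten n}\|\si^{\ten n})-Q_f(\rho^{\ten n}\|\si^{\ten n})\big].
\]
If $\rho$ and $\si$ do not commute, then $\Gamma_n\le3(\nu+2)/(\nu\eta\sqrt n)$, with $\nu$ and $\eta$ as in Lemma~\ref{lem:exist}. If they commute and $V>0$, then
\[
\Gamma_n=\frac{\log n}{\sqrt{8\pi nV}}+O(n^{-1/2}).
\]
\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm:gap} combined with Lemma~\ref{lem:exist}. For the second, \eqref{eq:loewner} shows that the supremum may be restricted to the functions $f_1(e^Lx)$, $L\in\R$. Put $s\coloneqq(\log n)/(2\sqrt{nV})$. By Theorem~\ref{thm:BE}, \eqref{eq:standard}, and \eqref{eq:BE}, the supremum is within $O(n^{-1/2})$ of
\[
\sup_z\,[\Phi(z+s)-\Phi(z)]=\frac s{\sqrt{2\pi}}+O(s^3).\qedhere
\]
\end{proof}

\subsubsection{Normal approximation for the conditional version}

Here the state on $B^n$ is optimized as well, and it can gain in the same way as $\omega$.

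\begin{theorem}\label{thm:BEcond}
Let $f$ be admissible, let $\rho_{AB}$ satisfy $V=V(A|B)>0$, and let $b$ and $c$ be as in \eqref{eq:bc}. Then, uniformly in $L\in\R$,
\[
\wQ_f(\rho_{AB}^{\ten n}\|e^L\Sigma_{B^n})=\Phi\!\left(\frac{-nH(A|B)+\frac12(b-c)\log n-L}{\sqrt{nV}}\right)+O(n^{-1/2}).
\]
\end{theorem}

\begin{proof}
We may assume that $\rho_B$ and $\rho_C$ are invertible. Use the notation above with $S=AB$ and $\si=1_A\ten\rho_B$, so that $\chi=b$ and $D=-H(A|B)$. Identities on $A^n$ are suppressed. Put $M\coloneqq L-\frac12(b-c)\log n$. We claim that there is $\si_n\in D_+(B^n)$ with
\begin{equation}\label{eq:upper}
\sup_\omega G_f(e^L\si_n,\omega)\le\Pb(Z_n>M)+O(n^{-1/2}).
\end{equation}

If $c=0$, take $\si_n=\rho_B^{\ten n}$ and use Theorem~\ref{thm:BE} and \eqref{eq:BE}.

If $c=1$, apply Lemma~\ref{lem:mirror} across the cut $A^nC^n:B^n$. This gives an observable $Y'$ of $B^n$ that commutes with $X$ and satisfies $Y'\psi^{\ten n}=Y\psi^{\ten n}$. By \eqref{eq:tilt},
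\[
\si_n\coloneqq\exp\big(X+\varphi_M(Y'-X)\big)
\]
is a state. By Lemma~\ref{lem:pinch} with $R=Y'$, we need only consider $\omega$ commuting with $Y$. Then $X$, $Y'$, $Y$, and $W$ commute, and
\[
G_f(e^L\si_n,\omega)=\E\,\theta\big(Z_n+W-\varphi_M(Z_n)-L\big).
\]
On the event $Z_n\le M$, \eqref{eq:tilt} and the definition of $M$ bound the argument of $\theta$ by
\[
W-\tfrac b2\log n-\tfrac12|Z_n-M|+k_0 .
\]
Lemma~\ref{lem:moment} now gives \eqref{eq:upper}.

For the opposite bound we exchange $B$ and $C$, as in the duality for conditional $f$-entropies in \cite{Wil18}. We have
\[
f(e^L\si_n\ten\omega^{-1})=1-f^\sharp(e^{-L}\si_n^{-1}\ten\omega).
\]
The exchange replaces $(f,L,Z_n,b,c)$ by $(f^\sharp,-L,-Z_n,c,b)$, and hence $M$ by $-M$. Applied to the exchanged problem, \eqref{eq:upper} provides $\omega_n\in D_+(C^n)$ such that, for all $\si_n\in D_+(B^n)$,
\[
1-G_f(e^L\si_n,\omega_n)\le\Pb(Z_n<M)+O(n^{-1/2}).
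\]
Together with \eqref{eq:upper} and \eqref{eq:BE}, this proves the theorem.
\end{proof}

\section{Smooth entropies via optimized $f$-divergences}\label{sec:smooth}

\subsection{Exact formulas}

Fix a state $\rho$, a nonempty bounded convex set $\Sigma$ of positive definite operators, and $\beta\in(0,1]$. Define
\[
K(L)\coloneqq\wQ_{f_\beta}(\rho\|e^L\Sigma).
\]
In this subsection we choose the purification $\psi$ with $\dim H_C\ge\dim H_S$. For $\phi\in H_S\ten H_C$, let
\[
q_+(\phi)\coloneqq\inf_{\si\in\Sigma}\wQ_{\al_+}(\tau_\phi\|\si),\qquad q_-(\phi)\coloneqq\sup_{\si\in\Sigma}\wQ_{\al_-}(\tau_\phi\|\si).
\]
Both functions are finite, are positive for $\phi\ne0$, and satisfy $q_\pm(z\phi)=|z|^2q_\pm(\phi)$.

They are also convex. Indeed, $\lan\phi|T^{-1}|\phi\ran$ is jointly convex in $(\phi,T)$ and decreasing in $T>0$, and $x^\beta$ is operator concave. So the first expectation in \eqref{eq:holder} is jointly convex in $(\phi,\si)$, and the second is jointly convex in $(\phi,\omega)$. Suprema and partial minimization preserve convexity.

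By Uhlmann's theorem \cite{Uhl76},
\begin{equation}\label{eq:cap}
q_\pm^\eps\coloneqq e^{\pm\beta\wD^\eps_{\al_\pm}(\rho\|\Sigma)}=\min\big\{q_\pm(\phi):\|\phi\|\le1,\ \operatorname{Re}\lan\psi|\phi\ran\ge\sqrt{1-\eps^2}\big\}.
\end{equation}
We study this constrained problem through its penalized version,
\[
m_\pm(\la)\coloneqq\min_\phi\big[\|\psi-\phi\|^2+\la\,q_\pm(\phi)\big],\qquad\la>0,
\]
which is a quadratic $K$-functional in the sense of interpolation theory \cite{BL76}.

\begin{lemma}\label{lem:penalty}
For all $L\in\R$, we have $m_+(e^{-\beta L})=K(L)$ and $m_-(e^{\beta L})=1-K(L)$.
\end{lemma}

\begin{proof}
For $T>0$, completing the square gives
\begin{equation}\label{eq:square}
\min_\phi\big[\|\psi-\phi\|^2+\lan\phi|T|\phi\ran\big]=\lan\psi|T(1+T)^{-1}|\psi\ran .
\end{equation}
Every minimization over $\phi$ below may be confined to the compact ball $\|\phi\|\le2$, by comparison with $\phi=0$. Write $\Delta\coloneqq e^L\si\ten\omega^{-1}$.

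By \eqref{eq:holder},
\[
m_+(e^{-\beta L})=\inf_\si\min_\phi\sup_\omega\big[\|\psi-\phi\|^2+\lan\phi|\Delta^{-\beta}|\phi\ran\big].
\]
The bracket is continuous, convex in $\phi$, and concave in $\omega$. Sion's minimax theorem \cite{Sio58} lets us exchange $\min_\phi$ and $\sup_\omega$. Then \eqref{eq:square} gives $\inf_\si\sup_\omega\lan\psi|f_\beta(\Delta)|\psi\ran=K(L)$.

Likewise, $\wQ_{\al_-}(\tau_\phi\|\si)$ is continuous and convex in $\phi$. It is concave in $\si$, being an infimum of concave functions. Exchanging $\min_\phi$ and $\sup_\si$, we obtain
\begin{align*}
m_-(e^{\beta L})&=\sup_\si\inf_\omega\min_\phi\big[\|\psi-\phi\|^2+\lan\phi|\Delta^{\beta}|\phi\ran\big]\\
&=\sup_\si\inf_\omega\,\lan\psi|1-f_\beta(\Delta)|\psi\ran=1-K(L).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:transform}
For $\la>0$ and $\eps\in(0,1)$,
\begin{align}
1-m_\pm(\la)&=\sup_{0\le e<1}\frac{1-e^2}{1+\la q_\pm^{e}},\label{eq:forward}\\
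q_\pm^\eps&=\sup_{\la>0}\frac{m_\pm(\la)-\eps^2}{\la(1-m_\pm(\la))},\label{eq:backward}
\end{align}
where $e$ in \eqref{eq:forward} is a running smoothing parameter. In particular, $m_\pm<1$, and both $m_\pm(\la)$ and $\la(1-m_\pm(\la))$ are nondecreasing in $\la$.
\end{lemma}

\begin{proof}
We drop the signs. Minimizing first over scalar multiples of $\phi$ gives
\[
1-m(\la)=\max_{\phi\ne0}\frac{|\lan\psi|\phi\ran|^2}{\|\phi\|^2+\la q(\phi)} .
\]
Inserting a minimizer from \eqref{eq:cap} proves ``$\ge$'' in \eqref{eq:forward}. Normalizing a maximizer so that $\|\phi\|=1$ and $\lan\psi|\phi\ran>0$ proves ``$\le$''. The last assertions of the lemma follow from \eqref{eq:forward}.

For $0<\eps<1$, the convex program \eqref{eq:cap} is strictly feasible. Lagrange duality \cite{Roc70} yields
\[
q^\eps=\sup_{s,t\ge0}\Big(2t\sqrt{1-\eps^2}-s+\inf_\phi\big[q(\phi)+s\|\phi\|^2-2t\operatorname{Re}\lan\psi|\phi\ran\big]\Big).
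\]
The infimum is nondecreasing in $s$, so we may restrict to $s=1/\la>0$. By homogeneity, the infimum then equals $-t^2\la(1-m(\la))$. The maximum over $t$ is
\[
\frac{1-\eps^2}{\la(1-m(\la))}-\frac1\la,
\]
which proves \eqref{eq:backward}.
\end{proof}

The two lemmas combine to answer the second question from the introduction.

\begin{theorem}\label{thm:exact}
Let $\beta\in(0,1]$ and $\al_\pm=1/(1\mp\beta)$. Abbreviate $\wD^\eps_\pm\coloneqq\wD^\eps_{\al_\pm}(\rho\|\Sigma)$ and $K(L)=\wQ_{f_\beta}(\rho\|e^L\Sigma)$. For all $L\in\R$,
\[
K(L)=1-\sup_{0\le\eps<1}\frac{1-\eps^2}{1+e^{\beta(\wD^\eps_+-L)}}=\sup_{0\le\eps<1}\frac{1-\eps^2}{1+e^{\beta(L-\wD^\eps_-)}} .
\]
Conversely, for all $\eps\in(0,1)$,
\[
e^{\beta\wD^\eps_+}=\sup_{L\in\R}\,e^{\beta L}\,\frac{K(L)-\eps^2}{1-K(L)},\qquad
e^{-\beta\wD^\eps_-}=\sup_{L\in\R}\,e^{-\beta L}\,\frac{1-K(L)-\eps^2}{K(L)} .
\]
\end{theorem}

\begin{exam}
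For $\beta=1$ and $\Sigma=\{\si\}$, we obtain the optimized resolvents:
\[
\la\,\wQ_{(\la+x)^{-1}}(\rho\|\si)=1-\sup_{0\le\eps<1}\frac{1-\eps^2}{1+\la\,e^{D^\eps_{\max}(\rho\|\si)}},\qquad\la>0 .
\]
\end{exam}

Since one function $K$ governs both orders, it can be eliminated.

\begin{cor}\label{cor:polar}
In the notation of Theorem~\ref{thm:exact}, for all $a\in(0,\pi/2)$,
\begin{align*}
\wD_+^{\sin a}&=\sup_{0\le t<\pi/2-a}\Big[\wD_-^{\sin t}+\frac2\beta\log\cos(a+t)\Big],\\
\wD_-^{\sin a}&=\inf_{0\le t<\pi/2-a}\Big[\wD_+^{\sin t}-\frac2\beta\log\cos(a+t)\Big].
\end{align*}
In particular, for every state $\rho_{AB}$, each of the functions $\eps\mapsto H^\eps_{\min}(A|B)_\rho$ and $\eps\mapsto H^\eps_{\max}(A|B)_\rho$ on $[0,1)$ determines the other.
\end{cor}

\begin{proof}
Lemma~\ref{lem:penalty} gives $m_\pm(\la)=1-m_\mp(1/\la)$. By \eqref{eq:forward},
\[
m_\pm(\la)=\sup_{0\le t<\pi/2}\frac{\cos^2t}{1+q_\mp^{\sin t}/\la}.
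\]
Insert this into \eqref{eq:backward}, whose right-hand side is continuous and increasing in $m_\pm(\la)$. With $v\coloneqq\sin^2t+q_\mp^{\sin t}/\la$, the result is
\[
q_\pm^{\sin a}=\sup_{0\le t<\pi/2}\ \frac1{q_\mp^{\sin t}}\ \sup_{v>\sin^2t}\Big(1-\frac{\sin^2t}v\Big)\big(\cos^2a\cos^2t-v\sin^2a\big).
\]
If $a+t\ge\pi/2$, the inner supremum is not positive. Otherwise it equals $\cos^2(a+t)$, and it is approached as $v\to\sin t\cos t\cot a$. Taking logarithms proves the formulas. The values at $\eps=0$ are recovered as limits, by \eqref{eq:cap} and the continuity of $q_\pm$.
\end{proof}

\begin{rem}
The inequality $H^{\sin a}_{\min}(A|B)\le H^{\sin t}_{\max}(A|B)-2\log\cos(a+t)$ for $a+t<\pi/2$ is known; see \cite{Tom16}. Corollary~\ref{cor:polar} shows that, after optimization over $t$, it is an equality for every state. This differs from the duality $H^\eps_{\min}(A|B)=-H^\eps_{\max}(A|C)$ of \cite{TCR10}, which changes the conditioning system.
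\end{rem}

\subsection{Third-order expansions}

\begin{theorem}\label{thm:third}
Fix $\al\in[1/2,1)\cup(1,\infty]$ and $\eps\in(0,1)$, and let $\al'=\al/(\al-1)$, with $\infty'=1$.
\begin{enumerate}
\item[i)] If $\rho$ is a state, $\si>0$, and $V(\rho\|\si)>0$, then
\begin{multline*}
\wD^\eps_\al(\rho^{\ten n}\|\si^{\ten n})=nD(\rho\|\si)-\sgn(\al')\sqrt{nV(\rho\|\si)}\,\Phi^{-1}(\eps^2)\\+\frac{\chi(\rho,\si)-\al'}2\log n+O(1).
\end{multline*}
\item[ii)] If $\rho_{AB}$ is a state with $V(A|B)>0$, and $b$ and $c$ are as in \eqref{eq:bc}, then
\begin{multline*}
\wH^\eps_\al(A^n|B^n)_{\rho^{\ten n}}=nH(A|B)+\sgn(\al')\sqrt{nV(A|B)}\,\Phi^{-1}(\eps^2)\\+\frac{\al'-b+c}2\log n+O(1).
\end{multline*}
\end{enumerate}
The remainders are bounded in $n$, with bounds that depend on $\al$, $\eps$, and the single-copy operators.
\end{theorem}

\begin{proof}
Let $\beta\coloneqq1/|\al'|$, and let $\pm$ be the sign of $\al'$, so that $\al=\al_\pm$. In case i), put
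\[
\Sigma\coloneqq\{\si^{\ten n}\},\qquad\mu_n\coloneqq nD(\rho\|\si)+\tfrac12\chi(\rho,\si)\log n .
\]
In case ii), put
\[
\Sigma\coloneqq\Sigma_{B^n},\qquad\mu_n\coloneqq-nH(A|B)+\tfrac12(b-c)\log n .
\]
Let $V$ be the corresponding variance, and let $m_\pm$ and $q^\eps_\pm$ refer to $(\rho^{\ten n},\Sigma)$. Define
\[
\ell_n\coloneqq\pm\mu_n-\sqrt{nV}\,\Phi^{-1}(\eps^2),\qquad p_n(u)\coloneqq m_\pm\big(e^{\beta(u-\ell_n)}\big).
\]
Lemma~\ref{lem:penalty}, together with Theorem~\ref{thm:BE} or~\ref{thm:BEcond} for $f=f_\beta$, shows that for either sign
\begin{equation}\label{eq:pn}
p_n(u)=\Phi\Big(\Phi^{-1}(\eps^2)+\frac u{\sqrt{nV}}\Big)+O(n^{-1/2}),
\end{equation}
uniformly in $u\in\R$. By \eqref{eq:backward},
\[
q^\eps_\pm=e^{\beta\ell_n}\sup_{u\in\R}r_n(u),\qquad r_n(u)\coloneqq e^{-\beta u}\,\frac{p_n(u)-\eps^2}{1-p_n(u)} .
\]
We claim that $\sup_ur_n(u)$ lies between two positive multiples of $n^{-1/2}$ for large $n$.

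By \eqref{eq:pn}, there are constants $u_0,k_1,k_2>0$ such that, for all large $n$,
\[
p_n(u_0)\ge\eps^2+n^{-1/2},\qquad p_n(-u_0)\le\eps^2,\qquad1-p_n(\sqrt n)\ge k_1,
\]
and $p_n(u)-\eps^2\le k_2(1+|u|)n^{-1/2}$ for all $u$. The first inequality gives $r_n(u_0)\ge e^{-\beta u_0}n^{-1/2}$.

For the upper bound, Lemma~\ref{lem:transform} says that $p_n(u)$ is nondecreasing and that $e^{-\beta u}/(1-p_n(u))$ is nonincreasing. Therefore
\[
r_n(u)\le\begin{cases}
0,&u\le-u_0,\\
k_2k_1^{-1}(1+|u|)e^{-\beta u}\,n^{-1/2},&-u_0\le u\le\sqrt n,\\
k_1^{-1}e^{-\beta\sqrt n},&u\ge\sqrt n .
\end{cases}
\]
This proves the claim. Hence $\log q^\eps_\pm=\beta\ell_n-\frac12\log n+O(1)$, and
\[
\wD^\eps_\al(\rho^{\ten n}\|\Sigma)=\al'\log q^\eps_\pm=\mu_n\mp\sqrt{nV}\,\Phi^{-1}(\eps^2)-\frac{\al'}2\log n+O(1).
\]
This is i) in the first case and, after a change of sign, ii) in the second.
\end{proof}

The expansions in Section~2 are the cases $\al=\infty$ and $\al=1/2$.

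\begin{exam}
All four values of $(b,c)$ occur with $V(A|B)>0$, even when $A$ is a classical bit. Below, $\phi_0$ and $\phi_1$ are unit vectors with $0<|\lan\phi_0|\phi_1\ran|<1$, and the erasure probability lies in $(0,1)$. The last two columns give the coefficient of $\log n$.
\begin{center}
\begin{tabular}{l|cc|cc}
$\rho_{AB}$&$b$&$c$&$H^\eps_{\min}$&$H^\eps_{\max}$\\\hline
biased bit, $B$ trivial&1&0&$0$&$-1$\\
uniform bit sent through an erasure channel&1&1&$1/2$&$-1/2$\\
biased bit encoded in $\phi_0,\phi_1$&0&0&$1/2$&$-1/2$\\
uniform bit encoded in $\phi_0,\phi_1$&0&1&$1$&$0$
\end{tabular}
\end{center}
Here ``biased'' means that the two probabilities are positive and different. For a classical state, $b=1$, and $c=1$ exactly when every conditional distribution of $A$ given $B$ is uniform on its support. For the last two rows, use the purification $\sum_j\sqrt{p_j}\,|j\ran_A|\phi_j\ran_B|j\ran_C$. The operator $\rho_{AC}$ has a nonzero entry between $|00\ran$ and $|11\ran$, so $c=1$ exactly when $p_0=p_1$. Moreover $b=0$, because $\phi_0$ is not an eigenvector of $\rho_B$.
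\end{exam}

\begin{rem}
For a state $\si$, the smooth max-relative entropy is the cost of preparing $(\rho,\si)$, with error allowed in $\rho$, in the resource theory of asymmetric distinguishability \cite{WW19}. Theorem~\ref{thm:third} shows that, with error in purified distance, this cost is not determined to third order by $D$ and $V$. A noncommuting pair is cheaper by $\frac12\log n+O(1)$ than a commuting pair with the same $D$ and the same $V>0$. The saving does not depend on the size of the commutator, which affects only the bounded remainder.
\end{rem}

\section{Conclusion}

We have shown that the optimization in the optimized $f$-divergence is asymptotically worth a shift of $\frac12\log n$ in the log-likelihood threshold when the states commute, and at most a bounded shift when they do not. This holds in finite dimensions, for admissible $f$ and nonzero variance. The functions $1/(1+x^\beta)$ link this fact to smoothing in purified distance. The link gives an exact relation between the smooth min- and max-entropies, as well as their third-order expansions.

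We have not identified the bounded term in Theorem~\ref{thm:third}, nor the crossover between the two regimes when the commutator shrinks with $n$. It would also be interesting to extend the results to the von Neumann algebraic optimized divergence of \cite{GW21}. Theorem~\ref{thm:gap} has no dimension dependence, but the shifts of Lemma~\ref{lem:exist} use eigenvalues of $\si$, and a continuous modular spectrum would require a substitute for them.

\begin{thebibliography}{ABJT19}

\bibitem[ABJT19]{ABJT19} A.~Anshu, M.~Berta, R.~Jain, and M.~Tomamichel. A minimax approach to one-shot entropy inequalities. \emph{J. Math. Phys.} 60:122201, 2019.

\bibitem[Bha97]{Bha97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[BL76]{BL76} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem[Dat09]{Dat09} N.~Datta. Min- and max-relative entropies and a new entanglement monotone. \emph{IEEE Trans. Inf. Theory} 55:2816--2826, 2009.

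\bibitem[Fel71]{Fel71} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.

\bibitem[GW21]{GW21} L.~Gao and M.~M. Wilde. Recoverability for optimized quantum $f$-divergences. \emph{J. Phys. A} 54:385302, 2021. arXiv:2008.01668.

\bibitem[Li14]{Li14} K.~Li. Second-order asymptotics for quantum hypothesis testing. \emph{Ann. Statist.} 42:171--189, 2014.

\bibitem[LVK26]{LVK26} J.~Lizarribar-Carrillo, G.~Vazquez-Vilar, and T.~Koch. Non-asymptotic bounds via the Nussbaum--Szko\l a mapping for quantum hypothesis testing. arXiv:2610.39784.

\bibitem[MDS+13]{MDS13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel. On quantum R\'enyi entropies: a new generalization and some properties. \emph{J. Math. Phys.} 54:122203, 2013.

\bibitem[NS09]{NS09} M.~Nussbaum and A.~Szko\l a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.} 37:1040--1057, 2009.

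\bibitem[NW24]{NW24} T.~Nuradha and M.~M. Wilde. Fidelity-based smooth min-relative entropy: properties and applications. \emph{IEEE Trans. Inf. Theory} 70, 2024. arXiv:2305.05859.

\bibitem[Pet86]{Pet86} D.~Petz. Quasi-entropies for finite quantum systems. \emph{Rep. Math. Phys.} 23:57--65, 1986.

\bibitem[Ren05]{Ren05} R.~Renner. \emph{Security of Quantum Key Distribution}. PhD thesis, ETH Z\"urich, 2005.

\bibitem[RLD25]{RLD25} B.~Regula, L.~Lami, and N.~Datta. Tight relations and equivalences between smooth relative entropies. arXiv:2501.12447.

\bibitem[Roc70]{Roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[RR15]{RR15} A.~R\"ollin and N.~Ross. Local limit theorems via Landau--Kolmogorov inequalities. \emph{Bernoulli} 21:851--880, 2015.

\bibitem[RT26]{RT26} B.~Regula and M.~Tomamichel. Rethinking quantum smooth entropies: tight one-shot analysis of quantum privacy amplification. arXiv:2603.04493.

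\bibitem[Sio58]{Sio58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8:171--176, 1958.

\bibitem[ST20]{ST20} Y.~Sakai and V.~Y.~F. Tan. Asymptotic expansions of smooth R\'enyi entropies and their applications. arXiv:2003.05545.

\bibitem[TCR10]{TCR10} M.~Tomamichel, R.~Colbeck, and R.~Renner. Duality between smooth min- and max-entropies. \emph{IEEE Trans. Inf. Theory} 56:4674--4681, 2010.

\bibitem[TH13]{TH13} M.~Tomamichel and M.~Hayashi. A hierarchy of information quantities for finite block length analysis of quantum tasks. \emph{IEEE Trans. Inf. Theory} 59:7693--7710, 2013.

\bibitem[Tom16]{Tom16} M.~Tomamichel. \emph{Quantum Information Processing with Finite Resources}. Springer, 2016.

\bibitem[Uhl76]{Uhl76} A.~Uhlmann. The ``transition probability'' in the state space of a $*$-algebra. \emph{Rep. Math. Phys.} 9:273--279, 1976.

\bibitem[Wil18]{Wil18} M.~M. Wilde. Optimized quantum $f$-divergences and data processing. \emph{J. Phys. A} 51:374002, 2018.

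\bibitem[WW19]{WW19} X.~Wang and M.~M. Wilde. Resource theory of asymmetric distinguishability. \emph{Phys. Rev. Research} 1:033170, 2019.

\bibitem[WWY14]{WWY14} M.~M. Wilde, A.~Winter, and D.~Yang. Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy. \emph{Commun. Math. Phys.} 331:593--622, 2014.

\end{thebibliography}

\end{document}
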